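\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rr}{\mathbf{r}}

\begin{document}

\title{Wireless Feedback Control of Many Loops: Noisy Links Can Beat Noiseless Links of the Same Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a wireless networked control system (WNCS) in which $n$ identical scalar Gaussian loops, sampled with period $1/n$, share one use per slot of a discrete memoryless channel of capacity $C$. The loops have growth rate $0\le\lambda<C$. Noiseless output feedback and common randomness are available. As $n$ grows, the optimal mean-square cost per loop tends to a limit that depends on the channel only through $C$. We determine the order of the excess over this limit, optimized over all causal policies, for two classes of channels. For a class that contains every channel with positive transition probabilities, the excess is $\Theta(n^{-1/2})$. For singular channels, which include noiseless and erasure links, it is $\Theta(\sqrt{\ln n/n})$. Hence, for all large $n$, each channel of the first class gives strictly better control than each channel of the second class with the same capacity, and the ratio of the excess costs is unbounded. The gain comes from a variable-length packet policy that steers the channel noise during one packet in order to choose the quantizer of the next. For all other channels, we show that the excess lies between the two orders.
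\end{abstract}

\section{Introduction}
Closed-loop control is among the most demanding services of the Industrial Internet of Things (IIoT), where a single radio link may have to serve a large number of physical processes. The performance limits of such wireless networked control systems (WNCSs) have been studied under several link models. In \cite{Schenato}, optimal control was investigated for packets that carry real numbers and are dropped at random. In \cite{TSM} and \cite{KH}, the quadratic cost was bounded from below in terms of the channel capacity, and in \cite{KH} this bound was approached with variable-rate quantizers. Finite-rate packet-drop links were treated in \cite{Khina}, the tracking of high-dimensional processes over a slotted bit pipe in \cite{Jinan}, and nonlinear plants in \cite{Atay}.

Huang \emph{et al.} \cite{Huang} pointed out that the duration of a packet is itself a design variable, because a longer packet is more reliable but acts later. They optimized the packet length for a given packet-error function, neglecting quantization, and found the stability condition. Their work leads to a more basic question. When delay, channel errors and quantization are all counted, how much control performance must be lost, and which property of the link determines the loss?

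A simple estimate suggests an answer. Suppose that $n$ loops share the link and that a packet carries $k$ nats. Its delay adds a relative cost of order $k/n$. Quantization wastes of order $\ln k$ nats per packet, which is the familiar redundancy of lossy compression \cite{ZYW,LEG}. Balancing the two terms gives $\sqrt{\ln n/n}$ on a noiseless link. One would expect channel noise only to add to this loss. Variable-length feedback codes leave a logarithmic term of their own in the bounds of \cite{PPV,KPV}, and without feedback the convergence can be much slower \cite{KOP}. The classical exception is a source that is matched to the channel and needs no coding \cite{Gastpar}, but a Gaussian plant is not matched to any finite-alphabet channel.

In this paper, we show that this expectation is wrong. We consider $n$ identical scalar Gaussian loops with sampling period $1/n$ and growth rate $0\le\lambda<C$, and a discrete memoryless channel (DMC) with noiseless output feedback and common randomness. Our contributions are as follows.

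1) We construct a variable-length packet policy that wastes only $O(1)$ nats per packet in quantization and channel coding together. It applies to \emph{nested} channels, which include the binary symmetric channel, the Z-channel and every DMC with positive transition probabilities. Its cost exceeds the capacity limit by $O(n^{-1/2})$.

2) We prove that every causal policy on every DMC has an excess cost of at least a constant times $n^{-1/2}$. The proposed policy is therefore order-optimal, also among policies that use no packets.

3) We prove that on \emph{singular} channels, which include noiseless and erasure links, the optimal excess cost has order $\sqrt{\ln n/n}$. Consequently, for large $n$, a nested channel strictly outperforms a singular channel of equal capacity. For channels that are neither nested nor singular, a factor $\sqrt{\ln n}$ remains between our bounds.

The policy borrows threshold stopping from \cite{PPV}, tree codes with revisable decisions from \cite{SM}, and adaptive scaling from \cite{NE}. Weighing the quality of a codeword against the cost of naming it is the idea of \cite{LEG}. Hiding about $\sqrt{k}$ symbols in $k$ noisy slots is the square-root law of covert communication \cite{Bash,Bloch}. To our knowledge, using such hidden symbols to remove the redundancy of quantization is new. The lower bounds use Fisher information and the transport inequalities of \cite{McCann,OV}.

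\section{System Model}
The states of the $n$ loops form a vector $\x_t\in\mathbb{R}^n$ that evolves as
\begin{equation}\label{plant}
\x_{t+1}=a\x_t+\mathbf{u}_t+\mathbf{w}_t,\qquad a=e^{\lambda/n},\qquad \x_0=\mathbf{0},
\end{equation}
where $\mathbf{u}_t$ is the control input and the disturbances $\mathbf{w}_t\sim\mathcal{N}(\mathbf{0},\frac{q}{n}\mathbf{I})$, $q>0$, are independent. Thus each loop has growth rate $\lambda$ and noise intensity $q$ per unit time, and the bandwidth is proportional to the number of loops.

In slot $t$ the controller sends a symbol $b_t$ over a DMC with finite alphabets, and the actuator receives $y_t\sim W_{b_t}$. Let $C$ be the capacity in nats, $P^*$ a capacity-achieving input distribution and $Q^*$ its output distribution. After unreachable outputs are removed, $Q^*$ is positive. Recall that $D(W_b\|Q^*)\le C$ for all $b$, with equality on the support of $P^*$.

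\begin{assumption}\label{ass}\normalfont
The channel, $\lambda$ and $q$ do not depend on $n$, and $0\le\lambda<C$.
\end{assumption}

\begin{definition}\normalfont
The channel is \emph{nested} if the support of some $P^*$ contains inputs $b^\circ,b^\bullet$ with $W_{b^\bullet}\ne W_{b^\circ}$ and $\operatorname{supp}W_{b^\bullet}\subseteq\operatorname{supp}W_{b^\circ}$. It is \emph{singular} (cf.\ \cite{AW}) if, for each $y$, all positive values of $W_b(y)$ are equal.
\end{definition}

Since $C>0$, the support of $P^*$ contains two inputs with different rows. Hence every channel with positive transition probabilities is nested.

\subsection{Controller-Side Operation}
The controller and the actuator share randomness that is independent of the disturbances and the channel noise. The symbol $b_t$ may be any function of $\x_0,\dots,\x_t$, the past outputs $y_0,\dots,y_{t-1}$, the shared randomness and private randomness.

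\subsection{Actuator-Side Operation}
Let $\F_t$ be generated by the shared randomness and $y_0,\dots,y_{t-1}$. The input $\mathbf{u}_t$ may be any $\F_{t+1}$-measurable vector. A \emph{policy} is a choice of the operations on both sides.

\section{Control with Variable-Length Packets}
\subsection{Problem Formulation}
The average cost per loop is
\begin{equation}
J=\limsup_{T\to\infty}\frac{1}{nT}\sum_{t<T}\E|\x_t|^2,
\end{equation}
and $J_n^\star$ is its infimum over all policies. As $n\to\infty$, the capacity bound of \cite{TSM,KH} tends to $J_\infty=q/(2(C-\lambda))$. Our problem is to find the order of $J^\star_n-J_\infty$.

In all proofs we rescale the state so that $q=2(C-\lambda)$ and $J_\infty=1$, and we take $n$ large. The positive constants $c,A$ may change from line to line. They and the constants in $O(\cdot)$ depend only on the channel and on $\lambda$.

\subsection{Packet Transmission Policy}\label{sec:policy}
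Fix $k\in[\sqrt n,\sqrt{n\ln n}]$. Put $\beta=\sqrt{2k/n}$ and $\eta=A_0\beta$, where the constant $A_0$ is chosen in Lemma~\ref{lem:cost}. Let $\iota(b,y)=\ln(W_b(y)/Q^*(y))$, and let $B\ge1$ bound $|\iota|$ wherever it is finite. Let $\x^\circ_t$ be the solution of \eqref{plant} with zero input. The controller can compute it.

1) \emph{Packets.} The message set is $\mathcal{M}=\{0,\dots,\lfloor2e^k\rfloor\}\times\{-1,0,1\}$, and $\gamma=\ln|\mathcal{M}|+1=k+O(1)$. A \emph{node} is a message sequence $(M_0,\dots,M_j)$ with $M_0=(0,0)$. Every node has its own infinite codeword, drawn i.i.d.\ from $P^*$. Given the outputs, a node defines times $0=t_0<t_1<\cdots$ as follows. The codeword $(c_s)$ of its prefix $(M_0,\dots,M_i)$ starts in slot $t_i$, and
\begin{equation}\label{stop}
t_{i+1}=\min\Big\{t:\ \sum_{s=t_i}^{t-1}\Big(\iota(c_s,y_s)-\frac1k\Big)\ge\gamma\Big\}.
\end{equation}
The node \emph{completes} at $t_{j+1}$ if that time is finite. Every packet is longer than $l_0=\lfloor k/(2B)\rfloor$ slots.

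2) \emph{Meaning of the messages.} For each $j$ there is a shared \emph{dictionary} of at most $e^{2k}$ independent uniform unit vectors. A \emph{selection rule}, specified in Lemma~\ref{lem:select}, extracts an ordered list from it, using shared randomness and the first $l_0$ codeword symbols and outputs of packet $j$. If $M_{j+1}=(i,\varsigma)$, let $\vv_j$ be the $i$th entry of this list, or $\mathbf{0}$ if $i=0$ or there is no such entry. With $g_0=0$, set
\[
\m_j=\sqrt{2k}\,g_j\vv_j,\qquad \ln(1+g_{j+1})=\big(\ln(1+g_j)+\varsigma\eta\big)_+ .
\]
The \emph{prediction} of the node $(M_0,\dots,M_j)$ is $\hat\x(t)=\sum_{i<j}a^{t-t_i}\m_i$.

3) \emph{Actuator.} The actuator follows the node that has completed most recently, with a fixed rule for ties. It chooses its inputs so that $\x_t=\x^\circ_t-\hat\x(t)$ for that node, with $\hat\x=\mathbf{0}$ before $t_1$. A wrong decision is thus undone when a true node next completes.

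4) \emph{Controller.} From now on, $t_j,\m_j,g_j$ refer to the true messages, and $\tau_j=t_{j+1}-t_j$. At time $t_j$ the controller computes
\[
\ee_j=\x^\circ_{t_j}-\sum_{i<j}a^{t_j-t_i}\m_i,\qquad S_j=\frac{|\ee_j|}{\sqrt n},\qquad Z_j=\frac1\eta\Big|\ln\frac{1+S_j}{1+g_j}\Big| .
\]
It sends the codeword of $(M_0,\dots,M_j)$, except that the selection rule may replace some of the first $l_0$ symbols. The \emph{value} of a dictionary vector is
\[
G_\vv=\tfrac n2\big(\vv\cdot\ee_j/|\ee_j|\big)_+^2,
\]
where a fixed direction is used if $\ee_j=\mathbf{0}$. The rule depends on $\ee_j$ only through these values. It either returns one of the first $2e^k$ list entries, whose value we call $G_j$, or fails, in which case $G_j=0$. The message $M_{j+1}$ names the returned entry if there is one and $Z_j\le3$, and has $i=0$ otherwise. Its step $\varsigma$ brings $\ln(1+g_{j+1})$ as close as possible to $\ln(1+S_j)$.

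These operations depend neither on the actuator's decisions nor on the codewords of false nodes. Let $\mathcal{G}_j$ denote their history up to time $t_j$.

\subsection{Selection by Steering the Channel Noise}
\begin{lemma}\label{lem:select}\normalfont
Let $k=\sqrt{n\ln n}$ for an arbitrary channel, or $k=\sqrt n$ for a nested channel. There is a selection rule for which, given $\mathcal{G}_j$ and all disturbances, $(\tau_j,G_j)$ has the law of a fixed pair $(\tau,G)$ such that
\begin{gather}
\PP(\tau>t)\le e^{-ct}\ \text{ for }t\ge Ak,\qquad G=0\ \text{ or }\ |G-k|=O(\sqrt k),\label{tails}\\
\E G\ge C\,\E\tau-O(k^2/n).\label{efficient}
\end{gather}
\end{lemma}

\begin{proof}
The law of $(\tau_j,G_j)$ is fixed because the dictionary is rotation invariant and the true codeword is fresh. Under both rules below, $|\iota(c_s,y_s)|\le B$ throughout the true packet, and after $l_0$ slots these terms are i.i.d.\ with mean $C$. Hoeffding's inequality gives the tail of $\tau$. A coordinate $\alpha$ of a uniform unit vector has density at least $c\sqrt n(1-\alpha^2)^{(n-3)/2}$. Hence the density of $G_\vv$ at $\omega\in[k/2,2k]$ is at least
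\begin{equation}\label{density}
c\,k^{-1/2}\exp\big(-\omega-O(k^2/n)\big).
\end{equation}

For $k=\sqrt{n\ln n}$, we list a whole dictionary of $\lfloor e^k\rfloor$ vectors, replace no symbols, and return a vector with value in $[k-A\ln n,k]$. By \eqref{density}, for large $A$ one exists with probability at least $1-e^{-n}$. Wald's identity gives $C\E\tau\le k+O(1)$, which proves \eqref{efficient}. In the rest of the proof, the channel is nested and $k=\sqrt n$.

\emph{Step 1: the rule.} To \emph{push} a slot means to send $b^\bullet$ if $c_s=b^\circ$, and to send $c_s$ otherwise. Define
\[
r_s=W_{b^\bullet}(y_s)/W_{b^\circ}(y_s)\ \text{ if }c_s=b^\circ,\qquad r_s=1\ \text{ otherwise}.
\]
In a slot that is not pushed, $r_s$ is bounded and has mean one, because the supports are nested. Let $V_r$ be its variance, and let $d_0=\E[r_s\ln r_s]>0$. Pushing multiplies the law of $(c_s,y_s)$ by $r_s$.

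The first $l_0$ slots hold consecutive blocks $h=1,\dots,\lceil\ln^2n\rceil$. Block $h$ has $l_h$ slots and its own $N_h$ dictionary vectors, where
\[
l_h=\Big\lfloor\frac{l_0}{2h^2}\Big\rfloor,\qquad D_h=\sqrt{l_h},\qquad N_h=\Big\lfloor\frac{e^{k+D_h}}{2h^2}\Big\rfloor,\qquad \rho_h=\frac{5}{d_0D_h}.
\]
Using shared randomness, each of these vectors \emph{marks} each slot of the block independently with probability $\rho_h$. Its \emph{score} after $i$ slots of the block is
\[
L_\vv(i)=\sum_{s\le i,\ s\text{ marked by }\vv}\ln r_s-\ln\Lambda_i,\qquad \Lambda_i=\prod_{s\le i}(1-\rho_h+\rho_hr_s).
\]
The list consists of the vectors, from all blocks, whose scores reach $D_h$ at some time. Put
\begin{equation}\label{theta}
\theta_\vv=k+D_h-3\ln h-G_\vv .
\end{equation}
The vector $\vv$ \emph{triggers} at a time $i\le l_h/2$ if $0\le\theta_\vv\le D_h$ and $L_\vv(i)\ge\theta_\vv$. The controller pushes nothing until the first trigger of the packet, with ties broken by index. It then pushes the slots marked by the triggering vector, until that vector's score reaches $D_h$ or the block ends. It returns this vector if it is among the first $2e^k$ list entries, and fails otherwise. The second part of \eqref{tails} follows from \eqref{theta}.

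\emph{Step 2: the list is short.} For a fixed sequence $(r_s)$, $e^{L_\vv}$ is a mean-one martingale in the marks. By the maximal inequality,
\begin{equation}\label{ville}
\PP_{\rm marks}\big(\max_iL_\vv(i)\ge\theta\big)\le e^{-\theta}.
\end{equation}
By the Chernoff bound, block $h$ therefore lists more than $e^k/h^2$ vectors with probability at most $\exp(-e^k/(6h^2))$. There are only $e^{O(k)}$ sequences $(r_s)$. With probability $1-O(n^{-2})$, the list thus has at most $2e^k$ entries for all of them.

\emph{Step 3: pushing succeeds.} While the marks of $\vv$ are pushed, the increments of $L_\vv$ are i.i.d.\ and bounded. Their mean is at least $\rho_hd_0-\rho_h^2V_r$ and their variance is $O(\rho_h)$. By Bernstein's inequality, $\lfloor l_h/2\rfloor$ of them sum to at least $D_h$ with probability at least $1-e^{-cD_h}$. The marks after a trigger are independent of that trigger. So the probability that a triggering vector is not listed is $O(n^{-2})$.

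\emph{Step 4: a trigger occurs.} Consider one vector in a block where nothing is pushed, and fix $\theta\in[0,D_h]$. Let $\mathbb{Q}$ be the law under which all its marks are pushed instead. The density of $\mathbb{Q}$ after $i$ slots is $e^{L_\vv(i)}\Lambda_i$. Under $\mathbb{Q}$, $\Lambda_i$ is a submartingale with final mean $(1+\rho_h^2V_r)^{l_h}=O(1)$. By Doob's inequality and Step 3, with $\mathbb{Q}$-probability at least $1/2$ the score reaches $\theta$ by time $l_h/2$ and $\max_i\Lambda_i\le A$. The overshoot is bounded. Changing measure at the crossing time gives
\begin{equation}\label{luck}
\PP\big(\max_{i\le l_h/2}L_\vv(i)\ge\theta\big)\ge ce^{-\theta}.
\end{equation}

Let $p$ be the probability that a given vector triggers, conditional on the unpushed sequence $(r_s)$. Let $\bar p=\E[e^{-\theta_\vv};\,0\le\theta_\vv\le D_h]$. By \eqref{ville} and \eqref{luck}, $p\le\bar p$ and $\E p\ge c\bar p$. Hence $p\ge c\bar p/2$ with probability at least $c/2$. By \eqref{density},
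\begin{equation}\label{levels}
N_h\bar p\ge cN_h\int_0^{D_h}k^{-1/2}h^3e^{-k-D_h+\theta}e^{-\theta}\,d\theta\ge\frac{c\,hD_h}{\sqrt k}\ge c .
\end{equation}
The vectors are independent given $(r_s)$. So each block that is reached produces a trigger with probability at least $c$. Therefore some block does so with probability $1-O(n^{-2})$, and its index satisfies $\E\ln h=O(1)$. In total, the rule fails with probability $O(n^{-2})$.

\emph{Step 5: the cost of pushing.} Let $\Pi$ be the sum of $\ln r_s$ over the pushed slots. In a pushed slot, $\iota(c_s,y_s)+\ln r_s=\iota(b_s,y_s)$. Every transmitted symbol lies in the support of $P^*$, so $\iota(b_s,y_s)$ has conditional mean $C$. Optional stopping and \eqref{stop} give
\begin{equation}\label{wald}
C\,\E\tau\le\gamma+B+\E\tau/k+\E\Pi=k+\E\Pi+O(1).
\end{equation}
During the pushing phase, the score rises from at least $\theta_\vv$ to at most $D_h+O(1)$. By \eqref{theta} and $\ln(1+x)\le x$,
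\[
\Pi\le G_\vv-k+3\ln h+O(1)+\sum\rho_h(r_s-1),
\]
where the sum runs over all slots of that phase. Each of its terms has conditional mean $\rho_h^2V_r$, so its expectation is $O(1)$. Failures change the expectations by $O(kn^{-2})$. Thus $\E\Pi\le\E G-k+O(1)$, and \eqref{wald} gives \eqref{efficient}.
\end{proof}

\begin{remark}\normalfont
A fixed random list of $e^k$ vectors contains one of value at least $k$ with probability of order $k^{-1/2}$, which is the source of the logarithmic redundancy. In \eqref{levels}, about $\sqrt k$ different values each get such a chance. The channel noise lifts a score part of the way for free, and the controller pays only for the rest. It never has to say where the pushing began.
\end{remark}

\subsection{Average Cost of the Policy}
\begin{lemma}\label{lem:cost}\normalfont
With a selection rule from Lemma~\ref{lem:select} and a large enough $A_0$, the policy has $J\le1+O(k/n)$.
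\end{lemma}

\begin{proof}
\emph{Step 1: a drift inequality.} We have
\[
\ee_{j+1}=a^{\tau_j}(\ee_j-\m_j+\sigma_j\mathbf{n}_j),\qquad \sigma_j^2=\frac qn\sum_{i=1}^{\tau_j}a^{-2i}\le\frac{q\tau_j}{n},
\]
where $\mathbf{n}_j$ is standard Gaussian and independent of $(\mathcal{G}_j,\tau_j,\m_j)$. Since $\m_j=\mathbf{0}$ unless $Z_j\le3$, we also have $|\m_j|/\sqrt n\le2\beta(1+S_j)$. The triangle inequality gives
\[
\Big|\ln\frac{1+S_{j+1}}{1+S_j}\Big|\le\frac{\lambda\tau_j}{n}+4\beta+\frac{\sigma_j|\mathbf{n}_j|}{\sqrt n}\le\eta\zeta_j,\qquad \zeta_j=\frac{A}{A_0}\Big(1+\frac{\tau_j}{k}+\frac{|\mathbf{n}_j|^2}{n}\Big).
\]
By \eqref{tails}, we can fix $A_0$ so that $\E e^{4\zeta_j}\le e^{1/4}$ and $\PP(\zeta_j>1/2)\le e^{-ck}$. Moreover,
\[
Z_{j+1}\le\max\{Z_j-1,\tfrac12\}+\zeta_j,\qquad 1+S_{j+1}^2\le(1+S_j^2)e^{3\eta\zeta_j}.
\]
Define $V_j=(1+S_j^2)\exp\big((Z_j-\frac52)_+\big)$, and put $\kappa=q\E\tau/n=\Theta(\beta^2)$. We claim that
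\begin{equation}\label{drift}
\E[V_{j+1}\mid\mathcal{G}_j]\le\big(1-\kappa+O(\beta^4)\big)V_j+2\kappa .
\end{equation}

If $Z_j>3$, then $V_{j+1}\le V_je^{2\zeta_j-1/2}$, which proves the claim. If $Z_j\le3$, then
\[
V_{j+1}\le1+S_{j+1}^2+V_je^{2\zeta_j}\mathbf{1}\{\zeta_j>1/2\},
\]
and the last term has conditional mean $O(e^{-ck})V_j$. When a vector is returned, $\alpha=\sqrt{2G_j/n}$ equals $\beta(1+O(\beta))$, and $|S_j-g_j|=O(\beta)(1+S_j)$. Therefore
\[
\frac{|\ee_j-\m_j|^2}{n}=S_j^2(1-\alpha^2)+(\alpha S_j-\beta g_j)^2\le S_j^2\Big(1-\frac{2G_j}{n}\Big)+O(\beta^4)V_j .
\]
The final bound also holds after a failure. Using $\E a^{2\tau}=1+2\lambda\E\tau/n+O(\beta^4)$ and \eqref{efficient}, we obtain
\[
\E[S_{j+1}^2\mid\mathcal{G}_j]\le(1-\kappa)S_j^2+\kappa+O(\beta^4)V_j .
\]
This proves \eqref{drift}.

\emph{Step 2: cost under correct decisions.} Let $\x_t^{(j)}$ be $\x^\circ_t$ minus the prediction of the true node $(M_0,\dots,M_j)$. It equals $a^{t-t_j}\ee_j$ plus the disturbance accumulated since $t_j$. During packet $j+1$ this node is the latest completed true node. The durations are independent of the disturbances, so
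\begin{equation}\label{base}
\E\Big[\sum_{t_{j+1}\le t<t_{j+2}}|\x^{(j)}_t|^2\,\Big|\,\mathcal{G}_j\Big]\le n\E\tau\,\big(S_j^2+O(\beta^2)V_j\big).
\end{equation}

\emph{Step 3: cost of wrong decisions.} We condition on $\mathcal{G}_j$. Let $\mathcal{A}_{j,s}$ be the event that at time $t=t_j+s$ the actuator follows a false node whose longest true prefix is $(M_0,\dots,M_j)$. Put $d=\lceil s/l_0\rceil$.

The codewords of such a node after $t_{j+1}$ are independent of the outputs, and $\sum_bP^*(b)e^{\iota(b,y)}=1$ for every $y$. Given the outputs, the exponential of its accumulated $\iota$ is therefore a mean-one martingale. If the node has $i$ further messages, \eqref{stop} shows that it completes at a time at least $t_{j+1}+s/3$ with probability at most $e^{-i\gamma-s/(3k)}$. The sum over all these nodes is at most $e^{-s/(3k)}$. If there is no such late completion, then $\mathcal{A}_{j,s}$ forces one of $\tau_j,\dots,\tau_{j+d}$ to be at least $s/3$. Hence
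\begin{equation}\label{wrong}
\PP(\mathcal{A}_{j,s}\mid\mathcal{G}_j)=O(e^{-cd}).
\end{equation}

On $\mathcal{A}_{j,s}$, the actual state and the state under correct decisions each differ from $\x_t^{(j)}$ by a combination of at most $d$ vectors from dictionaries $j,\dots,j+d$. The coefficients are nonnegative and sum to at most
\[
R=d\,a^se^{\eta d}\sqrt{2k}\,(1+g_j).
\]
The additional cost at time $t$ is thus at most $4RH+R^2$, where $H=\max|\vv\cdot\x_t^{(j)}|$ over those dictionaries. They are independent of $\x^{(j)}_t$, so the sub-Gaussian maximal inequality gives $\E[H^2\mid\mathcal{G}_j]=O(kd)\,a^{2s}(S_j^2+qs/n)$. Also $(1+g_j)^2=O(V_j)$. The conditional $L^2$ norm of $4RH+R^2$ is therefore $O(kd^2)e^{O(\beta)d}V_j$. We apply the Cauchy--Schwarz inequality with \eqref{wrong} and sum over $s$. The total additional cost has conditional mean
\begin{equation}\label{extra}
O(k^2)V_j=n\E\tau\cdot O(\beta^2)V_j .
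\end{equation}

\emph{Step 4: the time average.} Let $\nu$ be the number of true packets that start before $T$. It is a bounded stopping time, and $\E\nu=T/\E\tau+o(T)$ by the elementary renewal theorem. Summing \eqref{drift} over $j<\nu$ gives
\[
\E\sum_{j<\nu}V_j\le(2+O(\beta^2))\E\nu+o(T).
\]
Apart from packet $0$, all cost before $T$ is covered by \eqref{base} and \eqref{extra} with $j<\nu$. Since $S_j^2\le V_j-1$, we conclude that $J\le1+O(\beta^2)$.
\end{proof}

\subsection{Practical Implementation Issues}
The policy needs no length field in the packet header, since every node determines its own packet boundaries. It does need feedback of every channel output, rather than one acknowledgment per packet, and its searches have exponential complexity. It is meant to establish a limit and is not a practical code.

\section{Optimal Cost of the Control System}
We now bound the cost of arbitrary policies from below. We first collect estimates that hold on every channel, and then treat nested and singular channels in turn.

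\subsection{Estimates for an Arbitrary Policy}\label{sec:window}
Let $\Gamma$ denote the standard Gaussian law and its density. For $\x\in\mathbb{R}^d$ with law $\mu$ and density $p$, the Fisher information is $\I(\x)=\E|\nabla\ln p(\x)|^2$. The relative Fisher information is
\begin{equation}\label{relF}
F(\mu)=\E|\nabla\ln p(\x)+\x|^2=\I(\x)-2d+\E|\x|^2 .
\end{equation}
The same identity holds for the component in a single direction, with $d=1$. Conditional versions are averaged over the condition. We use the following standard facts, in which $\mathbf{n}\sim\Gamma$ is independent of $\x$ and $\mathcal{W}_2$ is the quadratic Wasserstein distance.
\begin{itemize}
\item $h(\x+\sqrt s\,\mathbf{n})-h(\x)\ge\frac s2\I(\x+\sqrt s\,\mathbf{n})$, by de Bruijn's identity and the monotonicity of $\I$ under added noise \cite{DCT}.
\item $F$ does not increase under orthogonal projection or under $\x\mapsto\sqrt{1-s}\,\x+\sqrt s\,\mathbf{n}$. Also, $2D(\mu\|\Gamma)\le F(\mu)$, which is the logarithmic Sobolev inequality \cite{Gross}.
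\item $D(\cdot\|\Gamma)$ is convex along $\mathcal{W}_2$ geodesics \cite{McCann}, and the HWI inequality \cite{OV} gives
\begin{equation}\label{hwi}
D(\mu\|\Gamma)-D(\mu'\|\Gamma)\le\sqrt{F(\mu)}\;\mathcal{W}_2(\mu,\mu').
\end{equation}
\end{itemize}

Suppose that a policy has $J<1+\varphi/n$, where $\varphi=c_0\sqrt n$ or $\varphi=c_0\sqrt{n\ln n}$. Put $l=\lceil K\varphi\rceil$. We will choose a large constant $K\ge1$, then a small constant $c_0$, and then let $n$ grow. The constants in $O(\cdot)$ do not depend on $K$ or $c_0$.

For $t\ge1$, the law of $\x_t$ given $\F_t$ is a Gaussian convolution, so it has a smooth positive density. Since $I(\x_t;y_t|\F_t)\le C$,
\[
h(\x_{t+1}|\F_{t+1})\ge h(\x_t|\F_t)-(C-\lambda)\big(1-\I(\x_{t+1}|\F_{t+1})/n\big).
\]
As $J$ is finite, these entropies grow at most logarithmically in $t$. The long-run average of $\I(\x_t|\F_t)$ is therefore at most $n$. From now on, let $t$ be independent and uniform on $\{1,\dots,T\}$, and include it in every condition. For $T$ large enough and all $0\le i\le n$,
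\begin{gather}
\E|\x_{t+i}|^2\le n+\varphi,\qquad \I(\x_{t+i}|\F_{t+i})\le n+\varphi,\label{budget}\\
h(\x_{t+l}|\F_{t+l})-h(\x_t|\F_t)\le l^2/n.\label{stationary}
\end{gather}

A \emph{window} consists of the $l$ slots starting at $s=t+i$, where $0\le i\le n-l$, together with an $\F_s$-measurable orthogonal projection $\mathbf{P}$ of fixed rank $n'\ge n-\varphi$. We work in the range of $\mathbf{P}$, and all laws are conditional on $\F_s$. Let $Y=(y_1,\dots,y_l)$ and $(b_1,\dots,b_l)$ be the outputs and inputs of the window. Write
\[
\x=\mathbf{P}\x_{s+l}=\z-\m,\qquad \z=\mathbf{P}\Big(a^l\x_s+\sum_{i<l}a^{l-1-i}\mathbf{w}_{s+i}\Big).
\]
The vector $\m$ collects the control inputs and is $\F_{s+l}$-measurable. Let $\vv$ be its direction, chosen arbitrarily if $\m=\mathbf{0}$. Define
\[
f=\ln\frac{p(\z)}{\Gamma(\z)},\quad \rr=\nabla\ln p(\z|Y)+\x,\quad \epsilon=\ln\frac{\prod_iW_{b_i}(y_i)}{P(Y|\z)},\quad \Delta=lC-I(\z;Y|\F_s).
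\]
The last disturbance in $\z$ is independent of $Y$. So the density of $\z$ given any prefix of $Y$ is smooth and positive.

\begin{lemma}\label{lem:window}\normalfont
Every window satisfies the following.
\begin{enumerate}
\item[(a)] $\E|\nabla f|^2\le3\varphi$, $\E|\rr|^2\le2\varphi$, and $\E(\vv\cdot\x)^2+\E(\vv\cdot\nabla\ln p(\z|Y))^2\le2\varphi+2$.
\item[(b)] $h(\x|\F_{s+l})-h(\mathbf{P}\x_s|\F_s)\ge\Delta-O(l^2/n)$.
\item[(c)] $\E e^{-\epsilon}\le1$ and $0\le\E\epsilon\le\Delta$.
\item[(d)] If $\Delta=o(l)$, then $\PP(|\m|<\sqrt{lC})\le O(1/K)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{relF} and \eqref{budget}, the conditional relative Fisher informations of $\mathbf{P}\x_s$ and $\x$ are at most $2\varphi$. This bounds $\rr$, and \eqref{relF} in direction $\vv$ gives the third claim. Let $\sigma_l^2=\frac qn\sum_{i<l}a^{2i}$ and $\varrho^2=a^{2l}+\sigma_l^2=1+O(l/n)$. Then $\z/\varrho$ has relative Fisher information at most $2\varphi$, and $\E|\z|^2\le n+O(l)$. Undoing the scaling gives $\|\nabla f\|_2\le\sqrt{2\varphi}+O(l/\sqrt n)\le\sqrt{3\varphi}$.

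(b) The factor $a^l$ adds $\lambda ln'/n$ to the entropy. By \eqref{relF}, the disturbance adds at least
\[
\tfrac12\sigma_l^2\,\I(\z|\F_s)\ge\frac{ql}{2n}\big(2n'-\E|\z|^2\big)\ge(C-\lambda)l-O(l^2/n).
\]
Conditioning on $Y$ subtracts $lC-\Delta$.

(c) Given $\z$, the joint law of the inputs and outputs is $\prod_iP(b_i|b^{i-1},y^{i-1},\z)W_{b_i}(y_i)$. Summing $e^{-\epsilon}$ against it, first over the inputs, gives $\E e^{-\epsilon}\le1$. Hence $\E\epsilon\ge0$. Next, write
\begin{equation}\label{decomp}
\jmath:=\ln\frac{P(Y|\z)}{P(Y)}=-\epsilon+\sum_i\iota(b_i,y_i)+\ln\frac{\prod_iQ^*(y_i)}{P(Y)} .
\end{equation}
Taking expectations gives $lC-\Delta\le-\E\epsilon+lC$.

(d) The first and last terms of \eqref{decomp} have exponential moments at most one. The middle term is a martingale with bounded increments plus a drift of at most $lC$. Thus $\E(\jmath-lC)_+=O(\sqrt l)$, and so $\E(lC-\jmath)_+\le\Delta+O(\sqrt l)=o(l)$. Also $\E(-f)_+\le\E e^{-f}\le1$. By Markov's inequality, with probability $1-o(1)$,
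\[
\E\big[|\rr+\m|^2\,\big|\,\F_{s+l}\big]\ge2D\big(p(\cdot|Y)\|\Gamma\big)=2\E[\jmath+f\mid\F_{s+l}]\ge1.8\,lC .
\]
By (a), $\E[|\rr|^2\mid\F_{s+l}]\le0.1\,lC$ with probability $1-O(1/K)$. The claim follows because $\sqrt{1.8}-\sqrt{0.1}>1$.
\end{proof}

\subsection{Nested Channels}
\begin{theorem}[Nested scenario]\label{thm:nested}\normalfont
Consider the system of Section~II under Assumption~\ref{ass}. For every channel there are $c,A>0$ such that, for all large $n$,
\[
c\,n^{-1/2}\le J_n^\star-J_\infty\le A\sqrt{\ln n/n}.
\]
If the channel is nested, then
\[
J_n^\star-J_\infty=\Theta(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
Both upper bounds follow from Lemmas~\ref{lem:select} and~\ref{lem:cost}. For the lower bound, suppose that $J<1+\varphi/n$ with $\varphi=c_0\sqrt n$. Take the window with $s=t$ and $\mathbf{P}=\mathbf{I}$. By \eqref{stationary} and Lemma~\ref{lem:window}(b), $\Delta=O(K^2c_0^2)$.

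Let $\ell=\ln P(Y|\z)$, and let $U_i$ be the probability vector of $y_i$ given $\z$ and $y^{i-1}$. Gradients are taken in $\z$. Bayes' rule gives
\begin{equation}\label{grad}
\nabla\ell=\m+\rr-\nabla f .
\end{equation}
The chain rule for Fisher information, together with \eqref{relF} and \eqref{budget}, gives
\begin{equation}\label{chain}
\sum_i\E|\nabla U_i|^2\le\E|\nabla\ell|^2=\I(\z|\F_{s+l})-\I(\z|\F_s)=O(l).
\end{equation}

We now build a bounded function whose gradient is usually $\nabla\ell$. Let $5\eta_0$ be the least Euclidean distance between distinct rows of the channel. Let $\hat W_i$ be the row nearest to $U_i$, and put
\[
\delta=\max_i|U_i-\hat W_i|,\qquad \psi=\ell-\sum_i\ln\hat W_i(y_i)\in(-\infty,\infty].
\]
Define
\[
\Psi=\min\{1,(2-\delta/\eta_0)_+\}\cdot\max\{-1,\min\{1,\psi\}\}.
\]
The rows $\hat W_i$ are locally constant where $\delta<2.5\eta_0$. Hence $\Psi$ is locally Lipschitz, $|\Psi|\le1$, and
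\[
|\nabla\Psi|\le|\nabla\ell|+\eta_0^{-1}\Big(\sum_i|\nabla U_i|^2\Big)^{1/2}.
\]
Moreover, $\nabla\Psi=\nabla\ell$ on the event $\mathcal{B}=\{\delta<\eta_0,\ |\psi|<1\}$.

Since $\E\epsilon=\sum_i\E D(W_{b_i}\|U_i)$, Pinsker's inequality and Lemma~\ref{lem:window}(c) show that $\max_i|U_i-W_{b_i}|<\eta_0$ with probability $1-O(\Delta)$. On that event $\psi=\epsilon$. Also, $\E[e^{-\epsilon}-1+\epsilon]\le\Delta$ implies $\PP(|\epsilon|\ge1)=O(\Delta)$. Thus $\PP(\mathcal{B}^c)=O(\Delta)$, and \eqref{chain} gives $\E|\nabla\Psi-\nabla\ell|=O(\sqrt{l\Delta})$.

On the other hand, integration by parts given $Y$ and Lemma~\ref{lem:window}(a) yield
\[
\E[\vv\cdot\nabla\Psi]=-\E[\Psi\,\vv\cdot\nabla\ln p(\z|Y)]\le\sqrt{2\varphi+2}.
\]
Combining these bounds with \eqref{grad}, we obtain
\[
\E|\m|=O\big(\sqrt\varphi+\sqrt{l\Delta}\big)=\sqrt l\cdot O(K^{-1/2}+Kc_0).
\]
Lemma~\ref{lem:window}(d) gives $\E|\m|\ge\frac12\sqrt{lC}$ for large $K$. Taking $K$ large and then $c_0$ small gives a contradiction.
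\end{proof}

\begin{remark}\normalfont
On a nested channel, packets of mean length $\Theta(\sqrt n)$ slots are order-optimal among all causal policies. The lower bound reflects a conflict between two requirements. Near-optimal control needs a log-likelihood that varies almost linearly with the state, while operation near capacity needs channel inputs that are almost determined by the state.
\end{remark}

\subsection{Singular Channels}
The next lemma bounds the difference quotients of a log-density under any coupling, with no dependence on the dimension.

\begin{lemma}\label{lem:slope}\normalfont
Let $\z$ and $\z'$ both have the law $\mu=e^f\Gamma$, with $f$ smooth and $F(\mu)<\infty$. For $\sigma,\alpha>0$ and $N\in\mathbb{N}$, let $\pi$ be the probability that
\[
\alpha\le|\z-\z'|<2^N\alpha\quad\text{and}\quad f(\z)-f(\z')\ge\sigma|\z-\z'| .
\]
Then $\pi\le4F(\mu)/\sigma^2+8\ln(N+1)/(\sigma\alpha)$.
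\end{lemma}

\begin{proof}
Divide the event into classes $i=1,\dots,N$ according to $2^{i-1}\alpha\le|\z-\z'|<2^i\alpha$, and let class $0$ be its complement. Let $\pi_i$ be the probability of class $i$, and let $\mu_i,\mu_i'$ be the conditional laws of $\z,\z'$. Since $\mu_i'\le\mu/\pi_i$, for $i\ge1$ we have
\[
D(\mu_i'\|\Gamma)\le\ln\frac1{\pi_i}+\int f\,d\mu'_i\le\ln\frac1{\pi_i}+D(\mu_i\|\Gamma)-2^{i-1}\sigma\alpha .
\]
Let $\bar\mu_i$ be the point at time $2^{-i}$ on the geodesic from $\mu_i$ to $\mu_i'$. Then $\mathcal{W}_2(\mu_i,\bar\mu_i)\le\alpha$, and geodesic convexity gives
\[
D(\bar\mu_i\|\Gamma)\le D(\mu_i\|\Gamma)+\ln(1/\pi_i)-\sigma\alpha/2 .
\]
Put $\bar\mu_0=\mu_0$ and $\bar\mu=\sum_i\pi_i\bar\mu_i$, so that $\mathcal{W}_2(\mu,\bar\mu)\le\alpha\sqrt\pi$. We have $\sum_i\pi_iD(\mu_i\|\Gamma)\le D(\mu\|\Gamma)+\ln(N+1)$. By ordinary convexity,
\[
D(\bar\mu\|\Gamma)\le D(\mu\|\Gamma)+2\ln(N+1)-\sigma\alpha\pi/2 .
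\]
Now apply \eqref{hwi} and $\sqrt{F(\mu)\pi}\le\sigma\pi/4+F(\mu)/\sigma$.
\end{proof}

\begin{theorem}[Singular scenario]\label{thm:singular}\normalfont
Consider the system of Section~II under Assumption~\ref{ass}. If the channel is singular, then
\[
J_n^\star-J_\infty=\Theta\big(\sqrt{\ln n/n}\big).
\]
\end{theorem}

\begin{proof}
The upper bound is part of Theorem~\ref{thm:nested}. Suppose that $J<1+\varphi/n$ with $\varphi=c_0\sqrt{n\ln n}$.

\emph{Step 1: choice of a window.} Consider $N_{\rm w}=\lfloor n/l\rfloor\le\varphi$ consecutive windows starting at $t$. The first has projection $\mathbf{P}_0=\mathbf{I}$. After window $j$ we remove its direction, so that $\mathbf{P}_{j+1}=\mathbf{P}_j-\vv\vv^\top$. In each window put $\xi=\vv\cdot\x$, $\x^\perp=\x-\xi\vv$ and $h^\parallel=h(\xi|\x^\perp,\F_{s+l})$.

Let $H_j=h(\mathbf{P}_j\x_{t+jl}|\F_{t+jl})$. The chain rule and Lemma~\ref{lem:window}(b) give, for window $j$,
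\[
H_{j+1}-H_j\ge\Delta-h^\parallel-O(l^2/n).
\]
By \eqref{budget} and the logarithmic Sobolev inequality, $H_0\ge\frac n2\ln(2\pi e)-\varphi/2$. The second-moment bound gives $H_{N_{\rm w}}\le\frac n2\ln(2\pi e)+\varphi/2$. So some window has $\Delta-h^\parallel\le O(l^2/n)=O(K^2c_0^2)\ln n$. Once $K$ is fixed, we choose $c_0$ so that this window satisfies
\begin{equation}\label{goodwindow}
\Delta-h^\parallel\le0.1\ln n .
\end{equation}
We have $\Delta\ge0$, and $h^\parallel\le\ln n$ by Lemma~\ref{lem:window}(a). Hence both $\Delta$ and $|h^\parallel|$ are $O(\ln n)$.

\emph{Step 2: resampling along a line.} Let $\rho$ be the density of $\xi$ given $(\x^\perp,\F_{s+l})$. Draw a conditionally independent copy $\xi'$, and put $\z'=\z+(\xi'-\xi)\vv$. Given $\F_s$, the pairs $(\z,Y)$ and $(\z',Y)$ have the same law.

Because the channel is singular, $\prod_iW_{b_i}(y_i)$ is almost surely a function of $Y$ alone. Thus $\epsilon$ is a function of $(\z,Y)$, and we write $\epsilon'$ for its value at $(\z',Y)$. Bayes' rule gives
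\begin{equation}\label{line}
f(\z)-f(\z')=(\xi-\xi')\Big(|\m|+\frac{\xi+\xi'}2\Big)+\Big[\ln\frac{\rho(\xi)}{\rho(\xi')}+\epsilon-\epsilon'\Big].
\end{equation}
By Lemma~\ref{lem:window}(c), $\E|\epsilon|\le\Delta+2$. Comparison with the Cauchy density gives $\E(-\ln\rho(\xi))_+\le1+\E\ln(\pi(1+\xi^2))=O(\ln n)$. Since $\E\ln\rho(\xi)=-h^\parallel$, the bracket in \eqref{line} has $L^1$ norm $O(\ln n)$.

\emph{Step 3: concentration on the line.} Put $\sigma=\sqrt{lC}/4$ and $\alpha=n^{-1/5}$. By Lemma~\ref{lem:window}(a),(d), with probability $1-O(1/K)-o(1)$ we have $|\m|\ge4\sigma$ and $|\xi|,|\xi'|\le2\sigma$, and the bracket is at most $\ln^2n$ in absolute value. Note that $\sigma\alpha\ge\ln^2n$ for large $n$. If in addition $|\xi-\xi'|\ge\alpha$, then \eqref{line} gives
\[
|f(\z)-f(\z')|\ge\sigma|\z-\z'|,\qquad \alpha\le|\z-\z'|\le4\sigma .
\]
We apply Lemma~\ref{lem:slope} given $\F_s$, with $N=O(\ln n)$, to $(\z,\z')$ and to $(\z',\z)$. Since $\E|\nabla f|^2\le3\varphi$, for large $K$ we obtain
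\[
p_0:=\PP(|\xi-\xi'|\ge\alpha)\le O(1/K)+o(1)\le0.1 .
\]
Finally, $\E(\xi-\xi')^2\le n$. Conditioning on whether $|\xi-\xi'|<\alpha$ gives
\[
h^\parallel\le h(\xi-\xi')\le\ln2+(1-p_0)\ln(2\alpha)+\frac{p_0}2\ln\frac{2\pi en}{p_0}\le-0.13\ln n+O(1).
\]
This contradicts \eqref{goodwindow}.
\end{proof}

\begin{corollary}\label{cor}\normalfont
Let a nested channel and a singular channel have the same capacity $C$, and let $0\le\lambda<C$. For all large $n$, the optimal cost of the system of Section~II is strictly smaller over the nested channel. The ratio of the singular channel's excess cost to the nested channel's is $\Theta(\sqrt{\ln n})$.
\end{corollary}

\begin{proof}
The limit $J_\infty$ is the same for both channels. Apply Theorems~\ref{thm:nested} and~\ref{thm:singular}.
\end{proof}

\begin{remark}\normalfont
A layered design first turns the radio channel into an error-free or erasure link, and then designs the control loop for that link. By Corollary~\ref{cor}, replacing a nested channel by a memoryless link of either kind increases the order of the excess cost. This would remain true even if the conversion lost no capacity and added no delay.
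\end{remark}

\section{Examples}
A noiseless binary link has capacity $\ln2$. So does the quaternary symmetric channel whose total error probability is about $0.189$. For $0\le\lambda<\ln2$ and all large $n$, the second channel gives the smaller optimal cost, although it corrupts almost one symbol in five. In the same way, for $0\le\lambda<\frac12\ln2$, the binary symmetric channel of capacity $\frac12\ln2$, whose crossover probability is about $0.110$, outperforms the binary erasure channel with erasure probability $1/2$. These comparisons are asymptotic. We have not estimated the value of $n$ at which the advantage begins.

A binary erasure channel whose two inputs have different erasure probabilities in $(0,1)$ is neither nested nor singular. For it, we have only the two general bounds of Theorem~\ref{thm:nested}.

\section{Conclusions}
We have determined the order of the optimal excess cost for many identical Gaussian loops that share a nested or a singular DMC with output feedback and common randomness. The order is $n^{-1/2}$ in the first case and $\sqrt{\ln n/n}$ in the second, because noise that the controller can steer removes the logarithmic redundancy of quantization. The order for the remaining channels, the leading constant for nested channels, and the question of whether acknowledgments alone suffice are not settled here.

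\end{document}
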